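\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\spn}{\operatorname{span}}

\title{Locally Optimal Subspace Descent:\\ Tuned-Schedule Rates from One Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD needs a learning-rate schedule because a constant stepsize $\eta$ leaves an error proportional to $\eta$ times the \emph{trace} of the noise covariance. We show that projecting each stochastic gradient onto logarithmically many directions, built from the past of the run, replaces the trace by the \emph{operator norm}, up to logarithmic factors. Down to this lower floor, one algorithm that knows only the smoothness parameter attains the rates of tuned SGD for convex, strongly convex and non-convex objectives, at every time and with one gradient per step. In the convex case its last iterate has leading error term $\sigma D/\sqrt T$, with constant one, and its loss never rises by much more than the floor. We then determine, up to logarithmic factors in the noise-dominated regime, how many samples any algorithm needs if its loss may never rise by more than a given amount. Subspace descent attains this trade-off. For exact descent, methods that move along their current stochastic gradients can be slower by a factor of the effective rank of the noise.
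\end{abstract}

\section{Introduction}

The stepsize of SGD has to serve two purposes. It must be large for the iterates to travel, and small for the noise to average out. A schedule is a compromise between the two, and the right compromise depends on the noise level, the distance to a solution, the curvature and the length of the run. These are rarely known, so schedules are tuned.

\citet{yehudai2023} proposed to replace tuning by local optimality. Their scheduler, GLyDER, moves along the current stochastic gradient by the amount that the descent lemma favors. Its idealized form needs only the smoothness parameter, decreases the loss at every step, and has the optimal non-convex rate. However, that form uses the true gradient, and the sample-based form they analyze needs very large batches and loses the optimal complexity. Moreover, greedy stepsizes can fall far behind tuned ones even on quadratics \citep{wu2018,collins2024}. This leaves open the question behind their work: can a locally optimal method, using one sample per step, do as well as a tuned schedule?

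We show that it can, provided that the noise is spread over many directions. The idea is to exchange the roles of the past and the present. In SGD the fresh gradient gives the direction, and the step length is decided beforehand. In our method, SAIL,\footnote{For Subspace of Anchors and Integrated Leftovers.} a few directions are decided beforehand, and the fresh gradient gives the locally optimal step length along them. The iterate then feels the noise in only a few directions. The unused part of the gradient is added to a momentum vector, which is one of the directions in later steps.

Let $\sigma^2$ and $\rho^2$ bound the trace and the operator norm of the noise covariance, and call $r=\sigma^2/\rho^2$ the effective rank. For isotropic noise, $r$ is the dimension. If $f$ is convex and $L$-smooth, with a minimizer within distance $D$, then SAIL with any constant stepsize $\eta\le 1/(2L)$ satisfies, for every $T$,
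\[
\E f(x_T)-f^*\;\le\;\frac{\sigma D}{\sqrt T}+\frac{3D^2}{\eta T}+12\,\eta\rho^2\log_2^3(2T).
\]
The first term does not involve $\eta$. It is what the classical SGD bound $\frac{D^2}{2\eta T}+\frac{\eta\sigma^2}{2}$ becomes after $\eta$ has been tuned to $D$, $\sigma$ and $T$.

Our contributions are the following.
\begin{itemize}[leftmargin=4ex]
\item We prove that SAIL, with the same constant stepsize, has the noise term $\sigma D/\sqrt T$ on convex objectives and $O(\sigma^2/(\mu T))$ on $\mu$-strongly convex ones, and has the rate of idealized GLyDER on non-convex ones. Each bound holds down to a floor that vanishes with $\rho$ (Section~\ref{sec:method}).

\item We bound the largest rise of the loss along the whole run by $\widetilde O(\eta\rho^2)$. We also give a mini-batch variant whose loss, with high probability, never rises (Section~\ref{sec:descent}).

\item We prove matching lower bounds for all algorithms (Section~\ref{sec:lower}). When noise dominates, the number of samples needed to reach accuracy $\epsilon$ with no rise larger than $\zeta$ is
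\[
\widetilde\Theta\left(\frac{D^2}{\epsilon^2}\left(\sigma^2+\rho^2\min\left\{\frac{LD^2}{\epsilon},\frac{\epsilon}{\zeta}\right\}\right)\right).
\]
We also show that changing the direction is necessary. For $\zeta=0$ and small failure probability, a method that only moves along its current stochastic gradients pays $\sigma^2$ in place of $\rho^2$.
\end{itemize}

\subsection{Related work}

\paragraph{Schedules and locally optimal stepsizes.}
The rates that we compare with are those of tuned stochastic gradient methods \citep{lan2012,ghadimi2013}. \citet{grimmer2026} give the minimax SGD schedule for smooth convex problems when the horizon and the problem parameters are known. For Lipschitz objectives, \citet{kornowski2026} show that horizon-free schedules lose a logarithmic factor in the last iterate. The schedule-free method of \citet{defazio2024} replaces decay by averaging, but still has a learning rate to tune. Greedy stepsizes go back at least to \citet{schaul2013}. Their short-horizon bias was identified by \citet{wu2018} and quantified for least squares by \citet{collins2024}.

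\paragraph{Subspace methods.}
Searching along the displacement from the initial point and along a sum of past gradients is an idea of \citet{nemirovski1982}, as is the use of orthogonality to keep that sum short. See also \citet{narkiss2005} and \citet{drori2020}. These methods use exact gradients and minimize exactly over the subspace. Our idealized Theorem~\ref{thm:ideal} is a stochastic relative of their argument. To replace the minimization by one noisy step, we accumulate only the discarded part of each gradient, as in error feedback \citep{stich2018}. We also use the dyadic intervals of \citet{daniely2015}, and the moving comparator of \citet{zamani2023}, which \citet{liu2024} extended to stochastic gradients. In those last two papers the comparator is a proof device. Here the algorithm computes it and uses it as a direction.

\paragraph{Parameter-free optimization.}
Methods such as those of \citet{cutkosky2018} and \citet{ivgi2023} adapt to $D$ at a logarithmic cost under a bound on the gradients. They have no floor. Some cost is unavoidable for general noise \citep{carmon2024,attia2024}. The closest to our work is the reduction of \citet{cutkosky2018}, which learns a direction and a magnitude separately, so that the magnitude feels one direction of the noise. Together with the conversion of \citet{cutkosky2019}, it offers another route to convex bounds of a shape similar to ours. SAIL differs in that its update is a projected gradient step. This yields the control of the whole loss curve and the non-convex guarantee, which we do not know how to obtain from those reductions.

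\paragraph{Methods that guarantee descent.}
Adaptive sampling \citep{byrd2012}, stochastic line search \citep{paquette2020} and safe policy gradients \citep{papini2022} enlarge the batch until the whole gradient is known to constant relative accuracy. On convex problems, up to $\sigma^2D^2/\epsilon^2$ samples in each of $LD^2/\epsilon$ steps give a total of order $L\sigma^2D^4/\epsilon^3$. Theorem~\ref{thm:exact} improves this total by the factor $\min\{r,LD^2/\epsilon\}$, up to a logarithm. Our lower bound hides a change of slope at an unknown place. A similar device is used for monotone one-dimensional bandits \citep{jia2021}.

\section{Locally Optimal Descent in a Subspace}\label{sec:method}

We first derive the step assuming exact directional derivatives, and then present the algorithm that uses one stochastic gradient per step.

\paragraph{Problem formulation.}
The objective $f:\reals^d\to\reals$ is $L$-smooth and attains its minimum $f^*$ on a set $X^*$. We write $\nabla_t=\nabla f(x_t)$ and $\Delta_t=f(x_t)-f^*$, and let $D\ge\operatorname{dist}(x_0,X^*)$. At time $t$ the algorithm receives $g_t=\nabla_t+\xi_t$ and chooses $x_{t+1}$. With $\E_t$ denoting expectation given everything that precedes $g_t$, we assume
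\begin{equation}\label{eq:noise}
\E_t\xi_t=0,\qquad \E_t\norm{\xi_t}^2\le\sigma^2,\qquad \E_t\inner{\xi_t,v}^2\le\rho^2\norm v^2\quad\text{for all }v.
\end{equation}
The third condition always holds with $\rho=\sigma$, so this is the usual bounded-variance model with one more parameter recorded. We call the noise \emph{light-tailed} if also $\E_t\exp\inner{\xi_t,v}\le\exp(\rho^2\norm v^2/2)$ for all $v$. Light tails are not needed in this section.

\subsection{Deriving the Step}

The descent lemma states that $f(x+h)\le f(x)+\inner{\nabla f(x),h}+\frac L2\norm h^2$. Over a subspace with orthogonal projection $P$, the right-hand side is smallest at $h=-P\nabla f(x)/L$. When the subspace is the line through $g_t$, this is the idealized GLyDER step. We use a plane instead. Starting from $m_0=0$, let $P_t$ project onto $V_t=\spn\{x_t-x_0,\,m_t\}$, and set
\begin{equation}\label{eq:ideal}
x_{t+1}=x_t-\tfrac1LP_t\nabla_t,\qquad m_{t+1}=m_t+(I-P_t)g_t .
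\end{equation}

Each of the two directions has a purpose. Relative to a point $u$, discarding $(I-P_t)g_t$ costs $\inner{(I-P_t)g_t,x_t-u}$. Since $x_t-x_0\in V_t$, these costs sum to $\inner{m_T,x_0-u}$. Since $m_t\in V_t$, each increment of $m_t$ is orthogonal to $m_t$, so $\norm{m_T}^2\le\sum_t\norm{g_t}^2$. Thus the total cost grows like $\sqrt T$, and no stepsize appears in it.

\begin{theorem}\label{thm:ideal}
Let $f$ be convex. The iterates \eqref{eq:ideal} satisfy $f(x_{t+1})\le f(x_t)$ for all $t$, and for every $T\ge1$,
\[
\E\Delta_T\le\frac{\sigma D}{\sqrt T}+\frac{4LD^2}{T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ideal}. With the same information, the GLyDER step has worst-case error of order at least $T^{-1/3}$ (Theorem~\ref{thm:nomomentum}).

\subsection{The SAIL Algorithm}

The plane in \eqref{eq:ideal} is known before $g_t$ is drawn. Hence $P_tg_t$ is an unbiased estimate of $P_t\nabla_t$, with variance at most $2\rho^2$. Algorithm~\ref{alg:sail} uses this estimate and enlarges the subspace in three ways. It keeps a restarted copy of the two directions at every dyadic time scale, which gives adaptivity to curvature. It keeps a trailing average at every scale, which prevents the loss from drifting upward. It also keeps the previous gradient, for the non-convex case.

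\begin{algorithm}[ht]
\caption{SAIL}\label{alg:sail}
\textbf{Input:} $x_0$, $\eta$. Set $m_0=0$ and $g_{-1}=0$.

\For{$t=0,1,2,\dots$}{
 \For{each integer $j\ge1$ with $2^j\le t$}{
  $s_j\leftarrow2^j\lfloor t/2^j\rfloor$\\
  $z^j\leftarrow x_t$ if $t=s_j$, and otherwise $z^j\leftarrow z^j+\dfrac{x_t-z^j}{s_j+2^j-t+1}$
 }
 Let $P_t$ project onto the span $V_t$ of $g_{t-1}$, $x_t-x_0$, $m_t$, and all $x_t-x_{s_j}$, $m_t-m_{s_j}$, $x_t-z^j$\\
 \textbf{Sample} $g_t$ at $x_t$\\
 \textbf{Update} $x_{t+1}=x_t-\eta P_tg_t$ and $m_{t+1}=m_t+(I-P_t)g_t$
}
\end{algorithm}

Step $t$ stores $O(\log t)$ vectors and takes $O(d\log^2t)$ arithmetic operations. The following is our main result.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:sail} with $0<\eta\le1/(2L)$. Let $T\ge1$, $\lambda=\log_2(2T)$ and $\phi=12\eta\rho^2\lambda^3$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $f$ is convex, then
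\[
\E\Delta_T\le\frac{\sigma D}{\sqrt T}+\frac{3D^2}{\eta T}+\phi .
\]
\item If $f$ is convex and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$, where $0<\mu\le L$, then
\[
\E\Delta_T\le\frac{64\sigma^2}{\mu T}+4e^{-\eta\mu T/300}\Delta_0+3\phi .
\]
\item Without convexity,
\[
\min_{t<T}\E\norm{\nabla_t}^2\le\Gamma+\sigma\sqrt\Gamma,\qquad\text{where}\quad\Gamma=\frac{4\Delta_0}{\eta T}+8\eta L\rho^2\lambda .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We note three consequences.
\begin{itemize}[leftmargin=*]
\item With $\eta=1/(2L)$, the algorithm uses none of $T,D,\Delta_0,\mu,\sigma,\rho$. Apart from the terms in $\rho$, it has the rates that SGD attains with three differently tuned schedules.
\item With this stepsize, the floor in (a) stays below the statistical term until $T$ is of order $(rLD/\sigma)^2$, up to logarithms. Constant-stepsize SGD reaches its floor at $T$ of order $(LD/\sigma)^2$: on $\frac L2\norm x^2$, its limiting error is at least $\eta\sigma^2/4$.
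\item Let $\eta^*=D/(\sigma\sqrt T)$ be the tuned stepsize of SGD. Every admissible $\eta\in[\eta^*,r\eta^*/\lambda^3]$ gives error $O(\sigma D/\sqrt T)$.
\end{itemize}

\section{Guaranteeing Descent}\label{sec:descent}

Part of the appeal of a locally optimal step is that it does not make the model worse. SAIL keeps this property approximately, and the small increases that it permits do not accumulate.

\begin{theorem}\label{thm:spikes}
Let $f$ be convex and the noise light-tailed. Run Algorithm~\ref{alg:sail} with $0<\eta\le1/(2L)$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{0\le s<t\le T}\big(f(x_t)-f(x_s)\big)\le10\eta\rho^2\lambda\left(\lambda^2+\log\frac{4T}\delta\right),\qquad\lambda=\log_2(2T).
\]
\end{theorem}

To forbid increases altogether, we return to the plane of \eqref{eq:ideal} and add a safety margin $\theta\norm h$ to the estimated descent bound. Minimizing it gives Algorithm~\ref{alg:exact}, in which $t$ counts batches. The step is zero when $P_tg_t=0$.

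\begin{algorithm}[ht]
\caption{SAIL with guaranteed descent}\label{alg:exact}
\textbf{Input:} $x_0$, $L$, $n$, $\theta$. Set $m_0=0$.

\For{$t=0,\dots,T-1$}{
 Let $P_t$ project onto $V_t=\spn\{x_t-x_0,\,m_t\}$\\
 \textbf{Sample} $n$ stochastic gradients at $x_t$, and let $g_t$ be their mean\\
 \textbf{Update} $x_{t+1}=x_t-\frac1L\big(1-\theta/\norm{P_tg_t}\big)_+P_tg_t$ and $m_{t+1}=m_t+(I-P_t)g_t$
}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Let $f$ be convex, the noise light-tailed, and $0<\delta\le1/2$. Run Algorithm~\ref{alg:exact} with $\theta^2=\frac{4\rho^2}{n}\log\frac{2T}\delta$. The event $G=\{f(x_0)\ge f(x_1)\ge\dots\ge f(x_T)\}$ has probability at least $1-\delta$, and
\[
\E[\Delta_T\mathbf 1_G]\le\frac{6LD^2}{T}+\frac{2\sigma D}{\sqrt{nT}}+\frac{48\rho^2T}{Ln}\log\frac{2T}\delta .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:descent}. In the second, the trace $\sigma^2$ is averaged over all $nT$ samples. A single batch only has to resolve two directional derivatives.

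\section{Lower Bounds}\label{sec:lower}

Fix $L$, $D$ and $0<\rho\le\sigma$. An \emph{instance} is a convex objective in any dimension, together with a light-tailed oracle, that has these parameters. We consider arbitrary randomized algorithms that know the parameters, query the oracle at $x_0,\dots,x_{N-1}$, and output $x_N$. Points may repeat, which allows any batch sizes. Such an algorithm is an \emph{$(\epsilon,\zeta,\delta)$-method} if on every instance:
\begin{enumerate}[label=(\roman*)]
\item $\Delta_N\le\epsilon$ with probability at least $3/4$;
\item with probability at least $1-\delta$, $f(x_t)\le f(x_s)+\zeta$ for all $s<t\le N$.
\end{enumerate}
Write $K=LD^2/\epsilon$, and read $\epsilon/0$ as $\infty$. Below, $c>0$ denotes a universal constant.

\begin{theorem}\label{thm:lower}
Let $K\ge10^5$, $0\le\zeta\le\epsilon/4$ and $0<\delta\le10^{-5}$. Every $(\epsilon,\zeta,\delta)$-method has
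\[
N\ge c\left(\frac{\sigma^2D^2}{\epsilon^2}+\min\left\{K,\frac\epsilon\zeta\right\}\left(1+\frac{\rho^2D^2}{\epsilon^2}\log\frac1\delta\right)\right).
\]
This remains true if (ii) is required only for $t$ up to and including the first time that $\Delta_t\le\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Section~\ref{sec:descent}, it determines the trade-off between samples and rises of the loss.

\begin{corollary}\label{cor:minimax}
In the setting of Theorem~\ref{thm:lower}, let $N^*$ be the smallest $N$ of an $(\epsilon,\zeta,\delta)$-method. If $\epsilon\le\sigma^2/L$, then
\[
N^*=\widetilde\Theta\left(\frac{D^2}{\epsilon^2}\left(\sigma^2+\rho^2\min\left\{K,\frac\epsilon\zeta\right\}\right)\right),
\]
where $\widetilde\Theta$ hides powers of $\log(N^*/\delta)$. If $\zeta=0$ and $\delta\le1/K$, then Theorem~\ref{thm:lower} is tight up to a constant factor at every noise level.
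\end{corollary}

Up to logarithms, the optimal sample complexity $\sigma^2D^2/\epsilon^2$ is therefore compatible with exact descent when $r\ge K$. When $r\ll K$, it forces rises of order $\epsilon/r$, and SAIL needs no larger ones.

Finally, we show that stepsize and batch-size rules cannot achieve this. Say that a method has \emph{no momentum} if each of its moves lies in the span of the stochastic gradients received since its previous move.

\begin{theorem}\label{thm:nomomentum}
Let $K\ge8$ and $\delta\ge0$. For every $\rho\in(0,\sigma]$, an $(\epsilon,0,\delta)$-method with no momentum has
\[
N\ge\min\left\{\frac1{2\delta},\;c\,K\,\frac{\sigma^2D^2}{\epsilon^2}\right\},
\]
even if it is told $\nabla f(x_t)$ for use in choosing its coefficients.
\end{theorem}

The proof is in Appendix~\ref{app:nomomentum}. The idealized GLyDER stepsize $\inner{\nabla_t,g_t}/(L\norm{g_t}^2)$ never increases the loss, so the theorem applies to it with $\delta=0$, for any batch sizes.

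\section{Discussion and Future Work}

Local optimality can take the place of a schedule once it is applied along suitable directions. The stepsize then interacts with the operator norm of the noise, while the trace is averaged out at the statistical rate.

The gain is a factor of the effective rank divided by logarithms, so Theorem~\ref{thm:main} offers no advantage when the noise is concentrated in a few directions. We have not run experiments, and the size of the gain in neural network training remains to be measured. On the theoretical side, the factor $\lambda^3$ is probably not sharp, and our noiseless terms are not accelerated. The latter leaves the trade-off open when $\epsilon>\sigma^2/L$ and $\zeta>0$. It would also be useful to replace $L$ by the curvature measured inside $V_t$.

\begin{thebibliography}{99}\small
\bibitem[Attia and Koren(2024)]{attia2024} A.~Attia and T.~Koren. How free is parameter-free stochastic optimization? \emph{ICML}, 2024.
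\bibitem[Byrd et~al.(2012)]{byrd2012} R.~Byrd, G.~Chin, J.~Nocedal and Y.~Wu. Sample size selection in optimization methods for machine learning. \emph{Mathematical Programming}, 134, 2012.
\bibitem[Carmon and Hinder(2024)]{carmon2024} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. \emph{COLT}, 2024.
\bibitem[Collins-Woodfin et~al.(2024)]{collins2024} E.~Collins-Woodfin, I.~Seroussi, B.~Garc\'ia Malaxechebarr\'ia, A.~Mackenzie, E.~Paquette and C.~Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585, 2024.
\bibitem[Cutkosky(2019)]{cutkosky2019} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem[Cutkosky and Orabona(2018)]{cutkosky2018} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
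\bibitem[Daniely et~al.(2015)]{daniely2015} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Defazio et~al.(2024)]{defazio2024} A.~Defazio, X.~Yang, H.~Mehta, K.~Mishchenko, A.~Khaled and A.~Cutkosky. The road less scheduled. \emph{NeurIPS}, 2024.
\bibitem[Drori and Taylor(2020)]{drori2020} Y.~Drori and A.~Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Ghadimi and Lan(2013)]{ghadimi2013} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.
\bibitem[Grimmer and Shen(2026)]{grimmer2026} B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
\bibitem[Hsu et~al.(2012)]{hsu2012} D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.
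\bibitem[Ivgi et~al.(2023)]{ivgi2023} M.~Ivgi, O.~Hinder and Y.~Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. \emph{ICML}, 2023.
\bibitem[Jia et~al.(2021)]{jia2021} S.~Jia, A.~Li and R.~Ravi. Markdown pricing under unknown demand. SSRN preprint, 2021.
\bibitem[Kornowski and Shamir(2026)]{kornowski2026} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
\bibitem[Lan(2012)]{lan2012} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem[Liu and Zhou(2024)]{liu2024} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem[Narkiss and Zibulevsky(2005)]{narkiss2005} G.~Narkiss and M.~Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
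\bibitem[Nemirovski(1982)]{nemirovski1982} A.~Nemirovski. Orth-method for smooth convex optimization. \emph{Izvestia AN SSSR, Tekhnicheskaya Kibernetika}, 2, 1982.
\bibitem[Papini et~al.(2022)]{papini2022} M.~Papini, M.~Pirotta and M.~Restelli. Smoothing policies and safe policy gradients. \emph{Machine Learning}, 111, 2022.
\bibitem[Paquette and Scheinberg(2020)]{paquette2020} C.~Paquette and K.~Scheinberg. A stochastic line search method with expected complexity analysis. \emph{SIAM Journal on Optimization}, 30(1), 2020.
\bibitem[Schaul et~al.(2013)]{schaul2013} T.~Schaul, S.~Zhang and Y.~LeCun. No more pesky learning rates. \emph{ICML}, 2013.
\bibitem[Stich et~al.(2018)]{stich2018} S.~Stich, J.-B.~Cordonnier and M.~Jaggi. Sparsified SGD with memory. \emph{NeurIPS}, 2018.
\bibitem[Wu et~al.(2018)]{wu2018} Y.~Wu, M.~Ren, R.~Liao and R.~Grosse. Understanding short-horizon bias in stochastic meta-optimization. \emph{ICLR}, 2018.
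\bibitem[Yehudai et~al.(2023)]{yehudai2023} G.~Yehudai, A.~Cohen, A.~Daniely, Y.~Drori, T.~Koren and M.~Schain. Locally optimal descent for dynamic stepsize scheduling. arXiv:2311.13877, 2023.
\bibitem[Zamani and Glineur(2023)]{zamani2023} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:method}}

In all our algorithms $P_t$ is determined before $g_t$ is drawn. Hence \eqref{eq:noise} gives $\E_t\norm{P_t\xi_t}^2\le\rho^2\dim V_t$. By induction and smoothness, all iterates and gradients have finite second moments. We use the standard inequalities $\norm{\nabla_t}^2\le2L\Delta_t$ and $\Delta_t\le\frac L2\operatorname{dist}(x_t,X^*)^2$.

\subsection{Three Lemmas}

\begin{lemma}\label{lem:step}
Let $f$ be convex, let $P$ project onto a subspace containing $e$, and let $x'=x+h$ with $h=-\eta(P\nabla f(x)+e)$. Then for every $u$,
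\[
f(x')-f(u)\le\frac{\norm{x-u}^2-\norm{x'-u}^2}{2\eta}-\frac{1-\eta L}{2\eta}\norm h^2+\inner{(I-P)\nabla f(x),x-u}-\inner{e,x'-u}.
\]
\end{lemma}
\begin{proof}
The descent lemma and convexity give $f(x')-f(u)\le\inner{\nabla f(x),x'-u}+\frac L2\norm h^2$. Substitute $\nabla f(x)=-h/\eta-e+(I-P)\nabla f(x)$. The last summand is orthogonal to $h$, and $-2\inner{h,x'-u}=\norm{x-u}^2-\norm{x'-u}^2-\norm h^2$.
\end{proof}

\begin{lemma}\label{lem:leftover}
Suppose that for $s\le t<s+n$ we have $m_{t+1}=m_t+(I-P_t)g_t$, and that $x_t-x_s$ and $m_t-m_s$ lie in $V_t$. Let $u$ be determined by $x_s$, with $D_s^2=\E\norm{x_s-u}^2<\infty$. Then
\[
\E\sum_{t=s}^{s+n-1}\inner{(I-P_t)\nabla_t,x_t-u}\le D_s\Big(n\sigma^2+2L\sum_{t=s}^{s+n-1}\E\Delta_t\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The vector $(I-P_t)(x_t-u)=(I-P_t)(x_s-u)$ is determined before $g_t$. So we may replace $\nabla_t$ by $g_t$, and the left-hand side equals $\E\inner{m_{s+n}-m_s,x_s-u}$. The increment $(I-P_t)g_t$ is orthogonal to $m_t-m_s$, so $\norm{m_{s+n}-m_s}^2=\sum_t\norm{(I-P_t)g_t}^2$. Now apply Cauchy--Schwarz and $\E\norm{g_t}^2\le\sigma^2+2L\E\Delta_t$.
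\end{proof}

\begin{lemma}\label{lem:solve}
If nonnegative numbers satisfy $A\le X+D\sqrt{Y^2+2LA}$, then $A\le DY+2X+2LD^2$.
\end{lemma}
\begin{proof}
We may assume $A\ge X$. Squaring $A-X\le D\sqrt{Y^2+2LA}$ and completing the square gives
\[
(A-X-LD^2)^2\le D^2Y^2+2LD^2X+L^2D^4\le(DY+X+LD^2)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ideal}}\label{app:ideal}

By the descent lemma, $f(x_{t+1})\le f(x_t)-\norm{P_t\nabla_t}^2/(2L)$. Let $u$ be the minimizer nearest to $x_0$, and let $A=\sum_{t=0}^T\E\Delta_t$. Sum Lemma~\ref{lem:step} with $\eta=1/L$ and $e=0$, add $\Delta_0\le LD^2/2$, and apply Lemma~\ref{lem:leftover}. This gives $A\le LD^2+D\sqrt{T\sigma^2+2LA}$. By Lemma~\ref{lem:solve}, $A\le\sigma D\sqrt T+4LD^2$. Monotonicity gives $\E\Delta_T\le A/T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $V_0=\{0\}$, so $x_1=x_0$. Also $\dim V_t\le3+3\log_2t\le3\lambda$ for $1\le t\le T$.

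A \emph{block} $(s,n)$ is a set of times $\{s,\dots,s+n-1\}$, where $n\ge1$ is a power of two, $s$ is a positive multiple of $n$, and $s+n\le T$. There are at most $2T$ blocks. For $1\le s<t\le T$, the set $\{s,\dots,t-1\}$ is the disjoint union of the maximal blocks it contains. At most two of them have any given length, so there are at most $2\lambda$ of them.

Assume for now that $f$ is convex. Apply Lemma~\ref{lem:step} with $e=P_t\xi_t$. Since $\eta L\le1/2$ and $-\frac1{4\eta}\norm h^2-\inner{e,h}\le\eta\norm e^2$, we obtain for every $u$
\begin{equation}\label{eq:onestep}
f(x_{t+1})-f(u)\le\frac{\norm{x_t-u}^2-\norm{x_{t+1}-u}^2}{2\eta}+\inner{(I-P_t)\nabla_t-P_t\xi_t,\;x_t-u}+\eta\norm{P_t\xi_t}^2 .
\end{equation}

\paragraph{The rise over a block.}
Fix a block $(s,n)$ with $n=2^j$, and write $y_i=x_{s+i}$. For $0\le i<n$, let $w_i=1/(n-i)$, let $z_i$ be the value of $z^j$ at time $s+i$, and let $v_i=y_i-z_i$. If $n=1$, set $z_0=y_0$. In all cases $v_0=0$ and $v_i\in V_{s+i}$. For $i\ge1$, the update of $z^j$ reads
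\begin{equation}\label{eq:z}
w_iz_i=w_{i-1}z_{i-1}+(w_i-w_{i-1})y_i,\qquad\text{so that}\qquad y_i-z_{i-1}=\frac{w_i}{w_{i-1}}v_i .
\end{equation}
We apply \eqref{eq:onestep} at time $s+i$ with $u=z_i$, multiply by $w_i$, and sum over $i$. Since $v_i\in V_{s+i}$, the inner product in \eqref{eq:onestep} equals $-\inner{\xi_{s+i},v_i}$.

On the left-hand side, \eqref{eq:z} and convexity give $w_if(z_i)\le w_0f(y_0)+\sum_{k=1}^i(w_k-w_{k-1})f(y_k)$. Using $nw_0=w_{n-1}=1$ and $(n-k)(w_k-w_{k-1})=w_{k-1}$, we get
\[
\sum_{i=0}^{n-1}w_i\big(f(y_{i+1})-f(z_i)\big)\ge\sum_{k=1}^nw_{k-1}f(y_k)-f(y_0)-\sum_{k=1}^{n-1}w_{k-1}f(y_k)=f(y_n)-f(y_0).
\]
For the distances, drop the last negative term and use \eqref{eq:z}, $v_0=0$ and $w_i/w_{i-1}=1+w_i$:
\[
\sum_{i=0}^{n-1}w_i\big(\norm{v_i}^2-\norm{y_{i+1}-z_i}^2\big)\le\sum_{i=1}^{n-1}\Big(w_i-\frac{w_i^2}{w_{i-1}}\Big)\norm{v_i}^2=-\sum_{i=0}^{n-1}w_i^2\norm{v_i}^2 .
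\]
Altogether, $f(x_{s+n})-f(x_s)\le U+Q$, where
\begin{equation}\label{eq:UQ}
U=\sum_{i=0}^{n-1}\Big(-w_i\inner{\xi_{s+i},v_i}-\frac{w_i^2\norm{v_i}^2}{2\eta}\Big),\qquad Q=\eta\sum_{i=0}^{n-1}w_i\norm{P_{s+i}\xi_{s+i}}^2 .
\end{equation}
We have $\E U\le0$. Since $\sum_iw_i\le1+\log n\le\lambda$, we also have $\E Q\le3\eta\rho^2\lambda^2$. Write $E_t=\E\Delta_t$. Splitting an interval into at most $2\lambda$ blocks, and recalling that $x_1=x_0$, gives
\begin{equation}\label{eq:almost}
E_t\le E_s+\phi/2\qquad\text{for all }0\le s\le t\le T.
\end{equation}

\paragraph{Part (a).}
Let $(s,n)$ be a block or the pair $(0,T)$. In both cases Lemma~\ref{lem:leftover} applies. Let $u$ be the minimizer nearest to $x_s$, let $D_s^2=\E\norm{x_s-u}^2$, and let $A=\sum_{t=s}^{s+n}E_t$. Summing \eqref{eq:onestep} in expectation and adding $E_s\le LD_s^2/2$ gives
\[
A\le\frac{LD_s^2}2+\frac{D_s^2}{2\eta}+3n\eta\rho^2\lambda+D_s\sqrt{n\sigma^2+2LA}.
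\]
By Lemma~\ref{lem:solve} and $L\le1/(2\eta)$, we get $A\le\sigma D_s\sqrt n+3D_s^2/\eta+n\phi/2$. By \eqref{eq:almost}, $E_{s+n}\le A/n+\phi/2$. Therefore
\begin{equation}\label{eq:block}
E_{s+n}\le\frac{\sigma D_s}{\sqrt n}+\frac{3D_s^2}{\eta n}+\phi .
\end{equation}
The case $(s,n)=(0,T)$ is part (a).

\paragraph{Part (b).}
Now $D_s^2\le2E_s/\mu$, and hence $\sigma D_s/\sqrt n\le E_s/8+4\sigma^2/(\mu n)$. Let $n_0$ be the power of two in $[48/(\eta\mu),96/(\eta\mu))$. For every block with $n\ge n_0$, \eqref{eq:block} gives
\begin{equation}\label{eq:contract}
E_{s+n}\le\frac{E_s}4+\frac{4\sigma^2}{\mu n}+\phi .
\end{equation}
If $T<4n_0$, then $4e^{-\eta\mu T/300}\ge1$, and the claim follows from \eqref{eq:almost}. Otherwise, let $M$ be the power of two in $(T/4,T/2]$, so that $M\ge2n_0$. We claim that for $n=n_0,2n_0,4n_0,\dots,M$,
\begin{equation}\label{eq:induct}
E_{M+n}\le4^{-M/n_0}\Delta_0+\frac{16\sigma^2}{\mu n}+2\phi .
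\end{equation}
For $n=n_0$, apply \eqref{eq:contract} to the $M/n_0$ consecutive blocks of length $n_0$ that lead from time $n_0$ to time $M+n_0$. Since $E_{n_0}\le\Delta_0+\phi$, this yields
\[
E_{M+n_0}\le4^{-M/n_0}(\Delta_0+\phi)+\frac43\Big(\frac{4\sigma^2}{\mu n_0}+\phi\Big),
\]
which implies \eqref{eq:induct}. To pass from $n$ to $2n$, apply \eqref{eq:contract} to the block $(M+n,n)$.

Finally, take $n=M$ and use $E_T\le E_{2M}+\phi$. Since $M>T/4$ and $4^{-M/n_0}\le4^{-\eta\mu T/384}\le e^{-\eta\mu T/300}$, part (b) follows.

\paragraph{Part (c).}
We no longer assume convexity. Let $S=\sum_{t=1}^T\E\norm{P_t\nabla_t}^2$. The descent lemma gives
\[
\E f(x_{t+1})\le\E f(x_t)-\tfrac34\eta\,\E\norm{P_t\nabla_t}^2+\tfrac32L\eta^2\rho^2\lambda ,
\]
so $S\le\frac{4\Delta_0}{3\eta}+2T\eta L\rho^2\lambda$. Let $c_t=\inner{\nabla_t,g_t}/\norm{g_t}$, with $c_t=0$ if $g_t=0$. Since $g_t\in V_{t+1}$,
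\[
|c_t|\le\norm{P_{t+1}\nabla_t}\le\norm{P_{t+1}\nabla_{t+1}}+\eta L\norm{P_tg_t}.
\]
Using $P_0=0$ and $\eta L\le1/2$, we get
\[
\sum_{t=0}^{T-1}\E c_t^2\le2S+2\eta^2L^2(S+3T\rho^2\lambda)\le\tfrac52S+3T\eta L\rho^2\lambda\le T\Gamma .
\]
We finish as in \citet{yehudai2023}. Choose $t<T$ with $\E c_t^2\le\Gamma$. Then $Y=\E\norm{\nabla_t}^2=\E[c_t\norm{g_t}]$ satisfies $Y^2\le\Gamma(Y+\sigma^2)$ by Cauchy--Schwarz. Hence $Y\le\Gamma+\sigma\sqrt\Gamma$. \qed

\section{Proofs from Section~\ref{sec:descent}}\label{app:descent}

If $\rho=0$ the noise vanishes and the probability estimates below are trivial, so assume $\rho>0$. We use a standard Gaussian linearization \citep{hsu2012}. Let $z$ be a standard Gaussian vector in $V_t$, conditionally independent of $\xi_t$. Light tails give
\begin{equation}\label{eq:mgf}
\E_t\exp\frac{\norm{P_t\xi_t}^2}{4\rho^2}=\E_t\E_z\exp\frac{\inner{\xi_t,z}}{\sqrt2\rho}\le\E_z\exp\frac{\norm z^2}4=2^{\dim V_t/2}.
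\end{equation}

\subsection{Proof of Theorem~\ref{thm:spikes}}

Fix a block, and let $U$ and $Q$ be as in \eqref{eq:UQ}. Each $v_i$ is determined before $\xi_{s+i}$, so light tails and successive conditioning give $\E\exp(U/(\eta\rho^2))\le1$. Since $w_i\le1$, Jensen's inequality and \eqref{eq:mgf} similarly give
\[
\E\exp\frac{Q}{4\eta\rho^2}\le\prod_i2^{3\lambda w_i/2}\le2^{3\lambda^2/2}.
\]
Let $\ell=\log(4T/\delta)$. By Markov's inequality, with probability at least $1-2e^{-\ell}$ we have both $U\le\eta\rho^2\ell$ and $Q\le\eta\rho^2(5\lambda^2+4\ell)$. A union bound shows that with probability at least $1-\delta$, the loss rises by at most $5\eta\rho^2(\lambda^2+\ell)$ over every block. Splitting an interval into at most $2\lambda$ blocks finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Here $\xi_t=g_t-\nabla_t$ is the noise of a batch mean. It is light-tailed with parameters $\sigma^2/n$ and $\rho^2/n$. By \eqref{eq:mgf},
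\[
\PP(\norm{P_t\xi_t}>\theta)\le2\exp\big(-n\theta^2/(4\rho^2)\big)=\delta/T.
\]
Let $h_t=x_{t+1}-x_t$. Then $\inner{g_t,h_t}=-\theta\norm{h_t}-L\norm{h_t}^2$. If $\norm{P_t\xi_t}\le\theta$, the descent lemma gives
\[
f(x_{t+1})-f(x_t)\le\inner{g_t,h_t}+\theta\norm{h_t}+\tfrac L2\norm{h_t}^2\le0 .
\]
Hence $\PP(G)\ge1-\delta$.

Next write $h_t=-\frac1L(P_t\nabla_t+e_t)$. Then $e_t\in V_t$ and $\norm{e_t}\le\norm{P_t\xi_t}+\theta$, so $\E\norm{e_t}^2\le4\rho^2/n+2\theta^2\le3\theta^2$. Let $u$ be the minimizer nearest to $x_0$, and define
\[
Z=\max_{0\le t\le T}\Big(\sum_{i=0}^t\E\Delta_i+\frac L2\E\norm{x_t-u}^2\Big).
\]
By Cauchy--Schwarz, $-\E\inner{e_i,x_{i+1}-u}\le\theta\sqrt{6Z/L}$ for $i<T$. Sum Lemma~\ref{lem:step} with $\eta=1/L$ up to the maximizing time, add $\Delta_0\le LD^2/2$, and apply Lemma~\ref{lem:leftover}:
\begin{align*}
Z&\le LD^2+D\sqrt{T\sigma^2/n+2LZ}+T\theta\sqrt{6Z/L}\\
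&\le LD^2+\sigma D\sqrt{T/n}+\Big(\frac Z4+2LD^2\Big)+\Big(\frac Z4+\frac{6T^2\theta^2}L\Big).
\end{align*}
So $Z\le6LD^2+2\sigma D\sqrt{T/n}+12T^2\theta^2/L$. On $G$ we have $T\Delta_T\le\sum_{t\le T}\Delta_t$, and therefore $\E[\Delta_T\mathbf 1_G]\le Z/T$. \qed

\section{Proofs from Section~\ref{sec:lower}}

All instances start at $x_0=0$. We write $x^{(i)}$ for the $i$th coordinate of $x$. Let $q=\lfloor\sigma^2/\rho^2\rfloor$, so that $\sigma^2/2\le q\rho^2\le\sigma^2$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove the two terms separately. Put $\mu=32\epsilon/D^2\le L/2$.

\paragraph{The statistical term.}
This part is classical. Let $f(x)=\frac\mu2\norm{x-v}^2$ with $v$ uniform in $\{\pm D/\sqrt q\}^q$, and let the noise be $\mathcal N(0,\rho^2I_q)$. Each query amounts to an independent sample from $\mathcal N(\mu v,\rho^2I_q)$. Suppose that $N\le q\rho^2/(16\mu^2D^2)$. Then each coordinate of $x_N$ fails to have the sign of $v$ with probability at least $\PP(\mathcal N(0,1)>1/4)>0.4$. Each such coordinate adds at least $16\epsilon/q$ to $\Delta_N$. So $\Delta_N\le\epsilon$ requires a fraction $15/16$ of correct signs. By Markov's inequality this has probability at most $0.64$, which contradicts (i) for some $v$. Hence $N\ge c\sigma^2D^2/\epsilon^2$.

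\paragraph{A quadratic with a hidden wall.}
For the second term we work in $\reals^2$, with noise $\mathcal N(0,\frac{\rho^2}2I_2)$. Set
\[
B=\frac D2,\qquad b=\frac{300\epsilon}B,\qquad W=\max\Big\{\frac{4b}L,\frac{\zeta B}\epsilon\Big\},\qquad n=\Big\lfloor\frac{32WN}B\Big\rfloor .
\]
The assumptions on $K$ and $\zeta$ give $W\le B/4$. Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\min\{\frac L2z_+,b\}$. It is convex, nondecreasing and $L/2$-smooth, vanishes for $z\le0$, and satisfies $\psi(z)\ge bz-b^2/L$. Let
\[
F(x)=\frac\mu2\norm{x-(B,B)}^2,\qquad f_a(x)=F(x)+\psi(x^{(1)}-a)\quad\text{for }a\in[0,B].
\]
These functions are convex and $L$-smooth, with minimizers in $[0,B]^2$, so they are instances. Also $F(0)=8\epsilon$. Let $\PP$ and $\PP_a$ be the laws of the run on $F$ and on $f_a$.

Let $\tau$ be the first time at which some coordinate of $x_t$ is at least $B/2$. All the functions are separable, and before $\tau$ the second coordinate alone contributes more than $\mu B^2/8=\epsilon$ to the gap. So even the weaker form of (ii) applies up to time $\min\{\tau,N\}$.

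Under $\PP$, with probability at least $3/4-\delta\ge2/3$, we have $\tau\le N$ and $F$ has no rise larger than $\zeta$ up to time $\tau$. After exchanging the two coordinates in the definition of $f_a$ if necessary, with probability at least $1/3$ we also have $x_\tau^{(1)}\ge B/2$. Call this event $H$.

Let $A_a$ be the event that there are $s<t\le\min\{\tau,N\}$ such that $f_a(x_t)>f_a(x_s)+\zeta$, and at most $n$ of the points $x_0,\dots,x_{t-1}$ have first coordinate larger than $a$. By (ii), $\PP_a(A_a)\le\delta$. We show that every path in $H$ belongs to $A_a$ for a set of $a$ of Lebesgue measure at least $B/32$.

\paragraph{Cutting the path into legs.}
Fix a path in $H$. Let $t_0=0$ and $p_k=x_{t_k}^{(1)}$. As long as $p_k<B/4$, let $t_{k+1}$ be the first time at which $x_t^{(1)}\ge p_k+W$. Since $p_k+W<B/2$, we have $t_{k+1}\le\tau$. This defines $J\le B/(4W)+1\le B/(2W)$ legs, indexed by $0\le k<J$. Put
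\[
l_k=\min\{p_{k+1}-p_k,\,B\},\qquad\gamma_k=F(x_{t_k})-F(x_{t_{k+1}})+\zeta .
\]
Then $l_k\ge W$ and $\sum_kl_k\ge B/4$. Also $\gamma_k\ge0$ and $\sum_k\gamma_k\le8\epsilon+J\zeta\le9\epsilon$.

Call leg $k$ \emph{flat} if $\gamma_k\le72\epsilon l_k/B$. The sum of $l_k$ over the other legs is at most $B/8$. Hence the intervals $I_k=[p_k,p_k+l_k/2]$ of the flat legs, which are disjoint subsets of $[0,B]$, have total length at least $B/16$. For a flat leg and $a\in I_k$, we have $\psi(p_k-a)=0$ and
\[
\psi(p_{k+1}-a)\ge\frac{bl_k}2-\frac{b^2}L\ge\frac{bl_k}4=\frac{75\epsilon l_k}B>\gamma_k .
\]
Thus $f_a(x_{t_{k+1}})>f_a(x_{t_k})+\zeta$.

Up to time $t_k$ the first coordinate is at most $p_k$, and before time $t_{k+1}$ it is less than $p_k+W$. So the number of times $t<t_{k+1}$ with $x_t^{(1)}>a$ is at most $t_{k+1}-t_k$, and it is zero if $a\ge p_k+W$. At most $N/(n+1)<B/(32W)$ legs have $t_{k+1}-t_k>n$. For each of these, remove $[p_k,p_k+W)$ from $I_k$. A set of measure at least $B/32$ remains, and the path belongs to $A_a$ for every $a$ in it.

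By Fubini's theorem, $\int_0^B\PP(A_a)\,da\ge B/96$. Fix $a$ with $\PP(A_a)\ge1/96$.

\paragraph{Change of measure.}
Let $\QQ$ be the law of the run when the oracle answers according to $f_a$ on the first $n$ queries with $x^{(1)}>a$, and according to $F$ on all other queries. The gradients of $F$ and $f_a$ agree where $x^{(1)}\le a$. The event $A_a$ is decided before an $(n+1)$st query with $x^{(1)}>a$ is answered. Hence $\QQ(A_a)=\PP_a(A_a)\le\delta$.

The oracles of $\PP$ and $\QQ$ differ on at most $n$ queries, each time by a shift of at most $b$ in a Gaussian of variance $\rho^2/2$. Each such query multiplies the likelihood ratio $d\PP/d\QQ$ by a factor whose conditional second moment under $\QQ$ is at most $e^{2b^2/\rho^2}$. So the squared likelihood ratio, divided by $e^{2b^2/\rho^2}$ for each such query made so far, is a $\QQ$-supermartingale. By Cauchy--Schwarz,
\[
96^{-2}\le\PP(A_a)^2\le\QQ(A_a)\,\E_\QQ\Big[\Big(\frac{d\PP}{d\QQ}\Big)^2\Big]\le\delta e^{2nb^2/\rho^2}.
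\]
For $\delta\le10^{-5}$ we have $96^2\delta\le\delta^{1/5}$. Therefore $n\ge\frac{\rho^2}{10b^2}\log\frac1\delta$, and $n\ge1$ because $n$ is an integer. Finally, $N\ge nB/(32W)$, where $B/W=\min\{K/4800,\epsilon/\zeta\}$ and $b=600\epsilon/D$. This gives the second term. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

In Theorem~\ref{thm:exact}, take $T=\lceil144K\rceil$, and take the smallest $n$ that makes each of the last two terms at most $\epsilon/24$. Then $\E[\Delta_T\mathbf 1_G]\le\epsilon/8$, so $\PP(\Delta_T>\epsilon)\le1/8+\delta\le1/4$. This is an $(\epsilon,0,\delta)$-method with
\[
N=nT=O\Big(K+\frac{\sigma^2D^2}{\epsilon^2}+K\,\frac{\rho^2D^2}{\epsilon^2}\log\frac K\delta\Big).
\]
It matches Theorem~\ref{thm:lower} when $\zeta=0$ and $\delta\le1/K$.

For $\zeta>0$, run Algorithm~\ref{alg:sail} for $N$ steps with
\[
\eta=\min\Big\{\frac1{2L},\frac{\zeta}{36\rho^2\Lambda}\Big\},\qquad\Lambda=\lambda\Big(\lambda^2+\log\frac{4N}\delta\Big),\qquad\lambda=\log_2(2N).
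\]
Theorem~\ref{thm:spikes} gives (ii). Also $\phi\le\zeta/3\le\epsilon/12$. Suppose that
\[
N\ge\max\Big\{72K,\ \frac{144\sigma^2D^2}{\epsilon^2},\ \frac{1296\rho^2D^2\Lambda}{\epsilon\zeta}\Big\}.
\]
Then Theorem~\ref{thm:main}(a) gives $\E\Delta_N\le\epsilon/4$, and (i) follows by Markov's inequality. If $\epsilon\le\sigma^2/L$, then $K\le\sigma^2D^2/\epsilon^2$. The better of the two methods therefore attains the stated bound, and Theorem~\ref{thm:lower} gives the converse. \qed

\subsection{Proof of Theorem~\ref{thm:nomomentum}}\label{app:nomomentum}

Assume $N\delta<1/2$. We work in dimension $1+qN$, with the coordinates after the first split into groups $x_{[0]},\dots,x_{[N-1]}$ of size $q$. The noise $\xi_t$ has independent uniform entries $\pm\rho$ in group $t$, and is zero elsewhere. It is light-tailed, and $\norm{\xi_t}^2=q\rho^2\le\sigma^2$. Let $\mu=8\epsilon/D^2\le L$, and define the instances
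\[
F(x)=\frac\mu2(x^{(1)}-D)^2,\qquad f_j(x)=F(x)+\frac L2\sum_{i\ge j}\norm{x_{[i]}}^2\quad\text{for }0\le j<N.
\]
Run the method on all of them with the same noise and the same internal randomness.

Suppose that the run on $F$ starts or arrives at a point at time $j$, makes $n$ queries there, and then moves to $x_{j+n}=x_j-\sum_{i=j}^{j+n-1}c_ig_i$. The points $x_0,\dots,x_{j+n-1}$ vanish on all groups $i\ge j$, so $F$ and $f_j$ have the same gradients at these points. Hence the run on $f_j$ makes the same move. Let $\gamma=F(x_j)-F(x_{j+n})$. Unless the move increases $f_j$,
\begin{equation}\label{eq:safe}
\gamma\ge\frac{Lq\rho^2}2\sum_ic_i^2\ge\frac{Lq\rho^2}{2n}\Big(\sum_ic_i\Big)^2 .
\end{equation}
By (ii) and a union bound over $j$, with probability more than $1/2$ every move of the run on $F$ satisfies \eqref{eq:safe}. By (i), some such run also has $F(x_N)\le\epsilon$. Fix this run.

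Along it $F$ does not increase, so $\norm{\nabla F(x_j)}^2\le2\mu F(0)=64\epsilon^2/D^2$. By convexity, $\gamma\le\norm{\nabla F(x_j)}^2\sum_ic_i$. Squaring this inequality and using \eqref{eq:safe} gives
\[
\gamma\le\frac{2n}{Lq\rho^2}\Big(\frac{64\epsilon^2}{D^2}\Big)^2 .
\]
Over all moves, the values of $n$ sum to at most $N$, and the values of $\gamma$ sum to $F(0)-F(x_N)\ge3\epsilon$. Since $q\rho^2\ge\sigma^2/2$, we conclude that $N\ge cL\sigma^2D^4/\epsilon^3$. \qed

\end{document}
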